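\documentclass{article}
\usepackage{amsmath,amssymb}
\def\cl#1{{\mathcal #1}}
\def\ep{\varepsilon}
\def\E{{\rm E}}
\def\Var{\mathop{\rm Var}}
\def\nn#1{|\!|\!|#1|\!|\!|}
\def\tin#1{\par\smallskip\noindent\hskip3em\llap{#1\enspace}\ignorespaces}
\def\qed{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\bf Interpolation spaces, Wiener measure and the Weierstrass function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interpolation space between the space of continuous paths and the RKHS of Wiener measure has measure one if and only if it contains the Weierstrass function of exponent $\frac12$. Indeed almost every Brownian path is sent to this function by a linear map that is an automorphism of both spaces. Hence there is a smallest interpolation space of full measure. It is not separable, and it is strictly smaller than the real interpolation space of parameters $(\frac12,\infty)$. The same holds, with the corresponding exponents, for every centered Gaussian probability on $\cl C(\T^d)$ whose RKHS is a Sobolev space $H^s$, $s>\frac d2$. For a general Gaussian probability a smallest space may fail to exist.
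\end{abstract}

\noindent{\it AMS subject classification:} 60G15, 60G17, 46B70, 42A55
\smallskip

\noindent{\it Key words and phrases:} Wiener measure, interpolation orbits, Riesz products.

\section{Introduction}
Consider the Wiener measure $\mu$ on $E=\cl C_0([0,1],\R)$ and its Reproducing Kernel Hilbert Space (RKHS) $\cl H=H^1_0$. Between them lie the H\"older spaces $\cl C_\alpha$, which have measure $1$ for $\alpha<\frac12$, whereas $\cl C_{1/2}$ has measure $0$. Baldi \cite{baldi} calls {\it intermediate} a separable Banach space $F$ of full measure such that both embeddings $\cl H\hookrightarrow F\hookrightarrow E$ are compact, and proves that every centered Gaussian probability on a separable Banach space has one. His construction depends on the choice of a basis, and it can be iterated, so that there is no smallest intermediate space. He also reports an attempt with the real interpolation spaces
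$$
G_\theta=\Bigl\{x\in E;\ \sup_{t>0}t^{-\theta}K(t,x)<\infty\Bigr\},\qquad K(t,x)=\inf_{h\in\cl H}\bigl(\|x-h\|+t|h|_{\cl H}\bigr).
$$
For Wiener measure he finds $\mu(G_\theta)=1$ if $\theta<\frac12$, and leaves open $\theta\ge\frac12$.

The $G_\theta$ belong to a much larger class of spaces that respect the structure of the couple $(E,\cl H)$. Call {\it admissible} a linear operator that is bounded both on $E$ and on $\cl H$, and write $\nn T$ for the larger of its two norms. An {\it interpolation space} is a Banach space $F$, with continuous embeddings $\cl H\hookrightarrow F\hookrightarrow E$, which every admissible operator maps into itself. We ask: {\it which interpolation spaces have full measure, and is there a smallest one?}

It turns out that one deterministic function decides the matter. We prove this in the following setting:
\begin{equation}\label{setting}
E=\cl C(\T^d),\qquad \cl H=H^s(\T^d),\qquad \alpha:=s-\tfrac d2>0,
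\end{equation}
where $\T^d=\R^d/\Z^d$, functions are real, and $\mu$ is any centered Gaussian probability on $E$ whose RKHS is $H^s(\T^d)$, up to an equivalent norm. Let $\cl C_\alpha$ be the H\"older space (the Zygmund class if $\alpha$ is an integer) and let $V\in\cl C_\alpha$ be the Weierstrass function
$$
V=\sum_{k\ge1}2^{-k\alpha}v_k,\qquad v_k(u)=\sin(2^{k+1}\pi u_1).
$$
By $\mu(F)=1$ we mean that $F$ contains a Borel set of measure $1$.

\begin{theorem}\label{main} In the setting \eqref{setting} the following hold.
\tin{a)} For $\mu$-almost every $w$ there is an admissible operator $A$, with admissible inverse, such that $Aw=V$.
\tin{b)} For every interpolation space $F$,
$$
\mu(F)=1\quad\Longleftrightarrow\quad V\in F\quad\Longleftrightarrow\quad \cl C_\alpha\subset F,
$$
and otherwise $F$ is $\mu$-negligible.
\tin{c)} The orbit $\cl O=\{TV;\ T\mbox{ admissible}\}$ is the smallest interpolation space of full measure.
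\end{theorem}

Wiener measure is the case $d=s=1$, $\alpha=\frac12$. Indeed $Ux(u)=x(u)+(1-u)x(1)$ defines an isomorphism of $\cl C_0([0,1],\R)$ onto $\cl C(\T)$ which maps $H^1_0$ onto $H^1(\T)$, matches the H\"older spaces and fixes $V$. Thus almost no Brownian path is $\frac12$-H\"older, but an interpolation space contains almost all Brownian paths exactly when it contains the $\frac12$-H\"older ones.

The closest earlier work is of two kinds. The first looks for small spaces of full measure. Ciesielski \cite{cies} showed that Brownian paths lie in a Besov--Orlicz space contained in all the $B^{1/2}_{p,\infty}$, $p<\infty$, and Kempka, Schneider and Vyb\'\i ral \cite{ksv} found still smaller spaces. Steinwart \cite{steinwart} studied when Gaussian paths lie in the Hilbertian interpolation spaces between $L^2$ and $\cl H$, and Zheng and Selk \cite{zs} extended Baldi's theorem to Fr\'echet spaces. The second concerns orbits, which go back to \cite{ag}. They are described by the $K$-functional for Hilbert couples (see \cite{ameur}) and are known for couples of Lebesgue spaces \cite{ov}, but the $K$-functional is not sufficient for continuous and Lipschitz functions \cite{cm}. It is not sufficient here either: for Wiener measure we shall see that $\cl O\subsetneq G_{1/2}$. We know of no earlier description of all the interpolation spaces that carry Wiener measure.

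In \S\ref{sec-appl} we deduce from Theorem \ref{main} which interpolation spaces are intermediate. The theorem is proved in \S\ref{sec-main}. In \S\ref{sec-comm} we compare $\cl O$ with the $G_\theta$, settling the case $\theta\ge\frac12$, and discuss general Gaussian probabilities.

Our operators have Riesz products as kernels. The use of such products to pass from lacunary systems to independent signs is classical (see \cite{pisier}), and we combine it with Bonami's hypercontractive inequality \cite{bonami}.

\section{Application: interpolation spaces that are intermediate}\label{sec-appl}
We give $\cl O$ the norm $\|x\|_{\cl O}=\inf\{\nn T;\ TV=x\}$. It is a quotient of the Banach space of admissible operators, and rank one operators show that $\cl H\hookrightarrow\cl O$. Hence $\cl O$ is an interpolation space. Recall that on any interpolation space $\|Tx\|_F\le C\nn T\,\|x\|_F$, by the closed graph theorem (\cite{bl}, \S2.4).

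\begin{cor}\label{cor} In the setting \eqref{setting}, an interpolation space is intermediate if and only if it is separable, different from $E$ and contains $V$. The intersection of all these spaces is $\cl O$.
\end{cor}

\noindent{\it Proof}. The conditions are necessary by Theorem \ref{main}. If $F$ satisfies them, then $\mu(F)=1$, so that $\mu$ is a Gaussian probability on the separable space $F$, with the same RKHS, and $\cl H\hookrightarrow F$ is compact (\cite{bog}, Chapter 3).

For the other embedding we use a known rank one argument (compare \cite{ccm}). Suppose that $F\hookrightarrow E$ is not compact. As $\cl H\hookrightarrow E$ is compact, there is $c>0$ such that for every $t>0$ some $x$ satisfies $\|x\|_F\le1$ and $K(t,x)>c$. Given $h\in\cl H$ with $\|h\|=1$, take such an $x$ for $t=1/|h|_{\cl H}$, and a linear form $\xi$ with $|\xi|\le K(t,\cdot)$ and $\xi(x)>c$. The operator $y\mapsto\xi(y)h$ has $\nn\cdot\le1$, so $c\|h\|_F\le C$. The norms of $F$ and $E$ are therefore equivalent on $\cl H$, which is dense in $E$. This gives $F=E$, a contradiction.

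All these spaces contain $\cl O$. For the converse, note first that $\cl B=\{TV;\ \nn T\le1\}$ is closed in $E$. Indeed if $\nn{T_n}\le1$, a subsequence converges in the weak operator topology of $\cl H$. By compactness and density of $\cl H\hookrightarrow E$ it converges strongly on $E$, and its limit satisfies $\nn T\le1$.

Let now $f\in E\setminus\cl O$ and let $\cl U$ be the unit ball of $E$. Choose $\ep_n>0$ with $f\notin n^2\cl B+n\ep_n\cl U$, and let $\|\cdot\|_{(n)}$ be the gauge of $n\cl B+\ep_n\cl U$. This is an equivalent norm on $E$, for which an admissible $T$ has norm at most $\nn T$. Hence $\sup_n\|\cdot\|_{(n)}$ is the norm of an interpolation space, which does not contain $f$ as $\|f\|_{(n)}\ge n$. The closure $F$ of $\cl H$ in it is a separable interpolation space, and it remains to see that $V\in F$. The tails $R_k=\sum_{j>k}2^{-j\alpha}v_j$ are bounded in $\cl C_\alpha$, hence in $\cl O$ by Theorem \ref{main} and the closed graph theorem. Thus
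$$
\sup_n\|R_k\|_{(n)}\le\sup_n\min\Bigl(\frac Cn,\frac{\|R_k\|}{\ep_n}\Bigr)\longrightarrow0\qquad(k\to\infty),
$$
and $V\in F$.\qed

\section{Proof of the main result}\label{sec-main}
We work in the setting \eqref{setting}. We write $\|\cdot\|$ for the sup norm, $\|\cdot\|_p$ for the norm of $L^p(\T^d)$, and we use on $\cl H$ the norm $|x|_s^2=\sum_n(1+|n|^2)^s|\widehat x(n)|^2$. Let
$$
\theta_*=\frac\alpha s\,,\qquad p_*=\frac{2s}\alpha\,.
$$
For Wiener measure $\theta_*=\frac12$ and $p_*=4$.

We recall some standard facts on Besov spaces (see \cite{st}, Chapter 3). Fix a smooth $\varphi\ge0$, supported in $[\frac12,2]$, with $\sum_{j\ge0}\varphi(2^{-j}\rho)^2=1$ for $\rho\ge1$. In particular $\varphi(1)=1$. Let $\Delta_j$ be the Fourier multiplier $\varphi(2^{-j}|n|)$, so that $x=\widehat x(0)+\sum_{j\ge0}\Delta_j^2x$. The kernels of the $\Delta_j$ have $L^1$ norm bounded by a constant $C_0$, and tend to $0$ uniformly outside each neighborhood of the origin. The space $B_p=B^\alpha_{p,\infty}$ is defined by the norm
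$$
[x]_p=|\widehat x(0)|+\sup_{j\ge0}2^{j\alpha}\|\Delta_jx\|_p .
$$
We have $B_\infty=\cl C_\alpha$. If $p>p_*$ then $\alpha>d/p$, so by Bernstein's inequality $B_p\hookrightarrow E$ and the series above converges uniformly for $x\in B_p$.

Let $\Lambda(j,L)=\{n\in\Z^d;\ 2^{j-L}\le|n|\le2^{j+L}\}$. If each $z_j$ has its spectrum in $\Lambda(j,L)$, the bounded overlap of these sets gives
\begin{equation}\label{overlap}
\Bigl|\sum_jz_j\Bigr|_s^2\le C\sum_j4^{js}\|z_j\|_2^2,\qquad\Bigl[\sum_jz_j\Bigr]_p\le C\sup_j2^{j\alpha}\|z_j\|_p ,
\end{equation}
where $C$ depends on $L$ but not on $p$.

Call $w\in E$ {\it rough} if $\liminf_{t\to0}t^{-\theta_*}K(t,w)>0$. As $\|\Delta_kx\|_2\le\|x-h\|+2^{s-ks}|h|_s$ for every $h\in\cl H$,
\begin{equation}\label{lower}
K(2^{-ks},x)\ge2^{-s}\|\Delta_kx\|_2 .
\end{equation}
So $w$ is rough as soon as $\liminf_k2^{k\alpha}\|\Delta_kw\|_2>0$. For instance $V$ is rough, since $\Delta_kV=2^{-k\alpha}v_k$ for $k\ge1$. Theorem \ref{main} rests on the following deterministic statement.

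\begin{theorem}\label{det} Let $w$ be a rough element of $\bigcup_{p>p_*}B_p$. Then for every $f\in\bigcup_{p>p_*}B_p$ there is an admissible operator $T$ such that $Tw=f$.
\end{theorem}

The proof uses Lemmas \ref{lem-K} and \ref{lem-riesz}, which are proved at the end of the section.
\medskip

\noindent{\it Proof} of Theorem \ref{det}. Fix $\bar p>p_*$ such that $f\in B_p$ for some $p>\bar p$, and then $r>2$ such that
$$
\lambda:=2^{sr/\bar p}<2^\alpha .
$$
The constants below may depend on $w,\bar p,r,s,d$, but on no other parameter.

\tin{a)} First step: test functions for $w$. There are an integer $L\ge1$ and real trigonometric polynomials $b_k$, $k\ge0$, with spectrum in $\Lambda(k,L)$, such that
\begin{equation}\label{bk}
\|b_k\|\le1,\qquad\gamma_k:=2^{k\alpha}\int b_kw\ge c>0 .
\end{equation}
Indeed let $p_*<p'<p<\infty$ with $w\in B_p$, and apply Lemma \ref{lem-K} to $w$ with the exponent $p'$. For large $k$ its left side is at least some $c_1>0$. If $k$ and $L'$ are large, the first term on the right and the terms with $|j-k|>L'$ add up to at most $c_1/2$. Hence for every large $k$ some $j$ with $|j-k|\le L'$ satisfies $2^{j\alpha}\|\Delta_jw\|_{p'}\ge c_2$. As $2^{j\alpha}\|\Delta_jw\|_p\le[w]_p$, H\"older's inequality gives $2^{j\alpha}\|\Delta_jw\|_1\ge c_3$. We take $b_k=C_0^{-1}\Delta_j({\rm sign}\,\Delta_jw)$. This defines $b_k$ for $k\ge k_0$, say. For $k<k_0$ we set $b_k=b_{k_0}$ and enlarge $L$.

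\tin{b)} Second step: the Riesz product operators. Let $N=2L+2$, let $q<\infty$ satisfy $\frac1r+\frac1q\le\frac12$ and let $\delta=q^{-3}$. Let $m\ge0$ be an integer and $J$ a set of integers $\ge m$, all congruent modulo $N$. For $j\in J$ let $a_j$ be a real function with spectrum in $\Lambda(j,1)$ such that
\begin{equation}\label{aj}
\|a_j\|\le1,\qquad\|a_j\|_r\le2^{-ms}.
\end{equation}
We claim that there is an operator $T$ with $\nn T\le C$ and
\begin{equation}\label{Tw}
Tw=\delta\sum_{j\in J}2^{-(j-m)\alpha}\gamma_{j-m}\,a_j(1+\eta_j),\qquad\|\eta_j\|_q\le C\delta\sqrt q,
\end{equation}
where $a_j\eta_j$ has its spectrum in $\Lambda(j,L+1)$.

Note that $\sum_{l\ge1}2^{j-lN+L}\le2^{j-L-1}$. Therefore, if $S\subset J$ is a finite set with largest element $j$, the spectra of $\prod_{i\in S}a_i$ and $\prod_{i\in S}b_{i-m}$ lie in $\Lambda(j,L+1)$ and $\Lambda(j-m,L+1)$ respectively. In particular these products have mean $0$, and Lemma \ref{lem-riesz} applies to the operators
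$$
P_jy(u)=\int\prod_{i\in J,\,i<j}\bigl(1+\delta a_i(u)b_{i-m}(u')\bigr)\,y(u')\,du' .
$$
Let $D_k$ be the orthogonal projection on the frequencies in $\Lambda(k,L+1)$. Telescoping the product, and then using the location of the spectra in the variable $u'$, we get
\begin{equation}\label{tele}
(P_n-P_0)x=\delta\sum_{j\in J,\,j<n}a_jP_j(b_{j-m}x)=\delta\sum_{j\in J,\,j<n}a_jP_j(b_{j-m}D_{j-m}x).
\end{equation}
Every $P_jy$ is a linear combination of $1$ and of products of distinct $a_i$, $i<j$. So the term of index $j$ has its spectrum in $\Lambda(j,L+1)$. By H\"older's inequality and Lemma \ref{lem-riesz},
$$
\|a_jP_j(b_{j-m}D_{j-m}x)\|_2\le\|a_j\|_r\,\|P_j(b_{j-m}D_{j-m}x)\|_q\le2^{-ms}\|D_{j-m}x\|_2 .
$$
Since $\sum_j4^{(j-m)s}\|D_{j-m}x\|_2^2\le C|x|_s^2$, it follows from \eqref{overlap} that for $x\in\cl H$ the sums \eqref{tele} converge in $\cl H$ to a limit $Tx$, with $|Tx|_s\le C|x|_s$. On $E$ the operators $P_n-P_0$ have norm at most $2$, again by Lemma \ref{lem-riesz}. By density they converge strongly on $E$, and $\nn T\le C$.

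Finally $\|D_kw\|_2\le C2^{-k\alpha}$, as $w\in B_2$. So the function $y_k=2^{k\alpha}\gamma_k^{-1}b_kD_kw$ has mean $1$ and $\|y_k\|_2\le C$. We obtain \eqref{Tw} with $\eta_j=P_jy_{j-m}-1$, by the last inequality of Lemma \ref{lem-riesz}.

\tin{c)} Third step: an approximate solution. Let $q$ and $\delta$ be as above, and let $p>p'\ge\bar p$ satisfy $\frac1{p'}=\frac1p+\frac2q$. We claim that for every $x$ with $[x]_p\le1$ there is $T$ such that
\begin{equation}\label{approx}
\nn T\le C_1q^3,\qquad[x-Tw]_{p'}\le\frac{C_1}q\,.
\end{equation}
Let $g_j=2^{j\alpha}\Delta_jx$, so that $\|g_j\|_{\bar p}\le\|g_j\|_p\le1$. We split $g_j$ according to its size:
$$
g_{j,0}=g_j1_{\{|g_j|\le1\}},\qquad g_{j,m}=g_j1_{\{\lambda^{m-1}<|g_j|\le\lambda^m\}}\quad(m\ge1).
$$
For every $m\ge0$ the set $\{g_{j,m}\ne0\}$ has measure at most $\lambda^{-(m-1)\bar p}$. Hence, with $\frac1{p''}=\frac1p+\frac1q$,
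\begin{equation}\label{g1}
\|g_{j,m}\|_\infty\le\lambda^m,\qquad\|g_{j,m}\|_r\le\lambda^m2^{-(m-1)s},
\end{equation}
\begin{equation}\label{g2}
\sum_{m\ge0}\|g_{j,m}\|_{p''}\le\sum_{m\ge0}\lambda^{-(m-1)\bar p/q}\le Cq .
\end{equation}
We have $x=\widehat x(0)+\sum_{j,m}2^{-j\alpha}\Delta_jg_{j,m}$. By \eqref{g2} this double series, and those below, converge absolutely in $L^1$.

Let $h$ be the sum of $\widehat x(0)$ and of the terms with $j<m$. By \eqref{g1},
$$
|h|_s\le1+C\sum_m\sum_{j<m}2^{j(s-\alpha)}\lambda^m2^{-ms}\le1+C\sum_m(\lambda2^{-\alpha})^m\le C .
$$
So there is a rank one operator $S$ with $\nn S\le C$ and $Sw=h$.

For $j\ge m$ let
$$
a_{j,m}=\kappa\lambda^{-m}\gamma_{j-m}^{-1}\Delta_jg_{j,m},\qquad\kappa=2^{-s}C_0^{-1}\inf_k\gamma_k .
$$
These functions satisfy \eqref{aj}, by \eqref{g1}. For fixed $m$ we apply the second step to each of the $N$ residue classes and add the results. This gives $T_m$ with $\nn{T_m}\le C$ and
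$$
T_mw=\delta\kappa\,(\lambda2^{-\alpha})^{-m}\sum_{j\ge m}2^{-j\alpha}(1+\eta_{j,m})\Delta_jg_{j,m}.
$$
The operator $T=S+(\delta\kappa)^{-1}\sum_m(\lambda2^{-\alpha})^mT_m$ satisfies $\nn T\le Cq^3$, and
$$
Tw-x=\sum_j2^{-j\alpha}\sum_{m\le j}\eta_{j,m}\,\Delta_jg_{j,m}.
$$
The inner sum has its spectrum in $\Lambda(j,L+1)$. By \eqref{Tw}, \eqref{g2} and H\"older's inequality, its $L^{p'}$ norm is at most $C\delta q^{3/2}\le C/q$. Now \eqref{overlap} gives \eqref{approx}.

\tin{d)} Last step: iteration. We may assume $[f]_{p_0}\le1$ for some $p_0>\bar p$. Choose $q_0\ge16C_1$ so large that $\frac1r+\frac1{q_0}\le\frac12$ and $\frac1{p_0}+\frac4{q_0}\le\frac1{\bar p}$. Let
$$
q_n=2^nq_0,\qquad\frac1{p_{n+1}}=\frac1{p_n}+\frac2{q_n}\,,
$$
so that $p_n\ge\bar p$ for all $n$. Starting from $f_0=f$, the third step gives operators $T^{(n)}$ and functions $f_{n+1}=f_n-T^{(n)}w$ such that
$$
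[f_n]_{p_n}\le16^{-n},\qquad\nn{T^{(n)}}\le C_1q_n^316^{-n}=C_1q_0^32^{-n}.
$$
Then $T=\sum_nT^{(n)}$ is admissible and, as $f_n\to0$ in $B_{\bar p}$, $Tw=f$.\qed

\noindent{\it Proof} of Theorem \ref{main}. Let $X$ have law $\mu$. We use the Gaussian Poincar\'e inequality (\cite{bog}, Chapter 5) in the following form: if $\nu$ is a continuous seminorm on $E$, bounded by $\sigma$ on the unit ball of the RKHS, then
\begin{equation}\label{poincare}
\Var\nu(X)\le\sigma^2 .
\end{equation}
Recall also that the standard deviation of a continuous linear form of $X$ is the norm of this form on the RKHS.

We first check that $X\in B_p$ a.s.\ for $2\le p<\infty$, which for Wiener measure is in \cite{cies}. Let $\nu_j(x)=2^{j\alpha}\|\Delta_jx\|_p$. For each $u$ the Gaussian r.v.\ $\Delta_jX(u)$ has variance at most $C2^{jd-2js}=C4^{-j\alpha}$, so $\E\nu_j(X)$ is bounded. By Bernstein's inequality $\nu_j(h)\le C2^{-jd/p}|h|_s$. By \eqref{poincare} the variances of the $\nu_j(X)$ are summable. Hence $\nu_j(X)-\E\nu_j(X)\to0$ a.s., and $X\in B_p$.

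Next let ${\bf e}=(1,0,\dots,0)$ and $\Pi x(u)=\frac12\bigl(x(u)-x(u+\frac12{\bf e})\bigr)$. This is the projection on the frequencies with $n_1$ odd. It is admissible, it preserves each $B_p$, and $\Pi V=0$. Let $\nu_j'(x)=2^{j\alpha}\|\Delta_j\Pi x\|_2$. As $\E|\widehat X(n)|^2\ge c|n|^{-2s}$ for $n\ne0$, we have $\E[\nu_j'(X)^2]\ge c$ for large $j$, whereas $\Var\nu_j'(X)\le C2^{-jd}$. So $\liminf_j\nu_j'(X)>0$ a.s., and $\Pi X$ is rough. Thus the Borel set
$$
\Omega=\{w;\ w\in B_p\mbox{ for all }p<\infty\mbox{ and }\Pi w\mbox{ is rough}\}
$$
has measure $1$.

Let $w\in\Omega$ and $\Pi'=I-\Pi$. By Theorem \ref{det} there are admissible $S_1,S_2$ with
$$
S_1\Pi w=V-\Pi'w,\qquad S_2V=-\Pi w .
$$
The operators $\Pi'S_1\Pi$ and $\Pi S_2\Pi'$ have square zero, so that
$$
A=(I+\Pi S_2\Pi')(I+\Pi'S_1\Pi)
$$
has an admissible inverse. The right factor sends $w$ to $\Pi w+V$, and the left one sends $\Pi w+V$ to $V$. This proves a).

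By a), an interpolation space that meets $\Omega$ contains $V$, and one that contains $V$ contains $\Omega$. By Theorem \ref{det} it then contains $B_\infty=\cl C_\alpha$, to which $V$ belongs. This proves b), and c) follows.\qed

\begin{lem}\label{lem-K} Let $p_*<p<\infty$ and $\beta=\min(s-\alpha,\alpha-\frac{2s}p)>0$. For $x\in B_p$ and $k\ge0$,
$$
2^{k\alpha}K(2^{-ks},x)\le2^{-k\beta}|\widehat x(0)|+C\sum_{j\ge0}2^{-\beta|j-k|}\,2^{j\alpha}\|\Delta_jx\|_p .
$$
\end{lem}

\noindent{\it Proof}. As $K(t,\cdot)$ is a continuous norm on $E$, it is enough to bound each term of $x=\widehat x(0)+\sum_j\Delta_j^2x$. The constant contributes at most $2^{-ks}|\widehat x(0)|$ to $K$. Let $g=\Delta_jx$. For $j\le k$,
$$
K(2^{-ks},\Delta_jg)\le2^{-ks}|\Delta_jg|_s\le C2^{(j-k)s}\|g\|_p .
$$
For $j>k$ let $\rho=2^{2(j-k)s/p}$ and $g'=g1_{\{|g|>\rho\|g\|_p\}}$, so that $\|g'\|_2\le\rho^{1-p/2}\|g\|_p$. Then
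$$
K(2^{-ks},\Delta_jg)\le\|\Delta_j(g-g')\|+2^{-ks}|\Delta_jg'|_s\le C\bigl(\rho+2^{(j-k)s}\rho^{1-p/2}\bigr)\|g\|_p=2C\rho\|g\|_p .
$$
Multiplying by $2^{k\alpha}$ and summing gives the result.\qed

\begin{lem}\label{lem-riesz} Let $(a_i)_{i\in I}$ and $(b_i)_{i\in I}$ be finite families of continuous functions from $\T^d$ to $[-1,1]$ such that $\prod_{i\in S}a_i$ and $\prod_{i\in S}b_i$ have mean $0$ for every nonempty $S\subset I$. Let $2\le q<\infty$, $0<\delta\le q^{-1/2}$ and $Py(u)=\int\prod_{i\in I}(1+\delta a_i(u)b_i(u'))\,y(u')\,du'$. Then
$$
\|Py\|_\infty\le\|y\|_\infty,\qquad\|Py\|_q\le\|y\|_2,\qquad\Bigl\|Py-\int y\Bigr\|_q\le\delta\sqrt q\,\|y\|_2 .
$$
\end{lem}

\noindent{\it Proof}. Give $\{-1,1\}^I$ the uniform probability. The kernel $\prod_i(1+\ep_ia_i(u))$ is nonnegative and has integral $1$ in each of the variables $\ep$ and $u$. It defines an operator $Q_a$ from functions of $\ep$ to functions of $u$ which, like its adjoint, is a contraction for every $L^p$ norm. It sends $\prod_{i\in S}\ep_i$ to $\prod_{i\in S}a_i$. Define $Q_b$ in the same way, and let $\Gamma_\rho$, $0\le\rho\le1$, be the Markov operator that multiplies $\prod_{i\in S}\ep_i$ by $\rho^{|S|}$. Expanding the products,
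$$
P=Q_a\Gamma_\delta Q_b^*=Q_a\,\Gamma_{1/\sqrt q}\,\Gamma_{\delta\sqrt q}\,Q_b^* .
$$
Bonami's inequality \cite{bonami} states that $\Gamma_\rho$ is a contraction from $L^2$ to $L^q$ if $\rho\le(q-1)^{-1/2}$. This gives the first two bounds. For the third, note that $P1=1$, that $Q_b^*$ preserves means, and that $\Gamma_{\delta\sqrt q}$ has norm at most $\delta\sqrt q$ on the functions of $L^2$ with mean $0$.\qed

\section{Remarks and complements}\label{sec-comm}
\begin{rem}\rm One could expect $\cl O$ to be the critical real interpolation space. It is in fact smaller, so that Theorem \ref{det} cannot be extended to all $f\in G_{\theta_*}$.
\end{rem}

\begin{theorem}\label{strict} In the setting \eqref{setting}, $\mu(G_\theta)=1$ for $0<\theta\le\theta_*$ and $\mu(G_\theta)=0$ for $\theta_*<\theta<1$. The space $\cl O$ is not separable, and it is strictly contained in $G_{\theta_*}$.
\end{theorem}

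\noindent{\it Proof}. By Lemma \ref{lem-K}, $V\in G_{\theta_*}$. Being rough, $V$ belongs to no $G_\theta$ with $\theta>\theta_*$. Theorem \ref{main} gives the first assertion and $\cl O\hookrightarrow G_{\theta_*}$. The uncountably many functions $\sum_{k\in S}2^{-k\alpha}v_k$, $S\subset\{1,2,\dots\}$, lie in $\cl C_\alpha\subset\cl O$, and by \eqref{lower} they are uniformly separated in $G_{\theta_*}$. So $\cl O$ is not separable.

We now construct $f\in G_{\theta_*}\setminus\cl O$. Fix an integer $M>\alpha$, and let
$$
\ell_k=2^{-ks/\alpha},\qquad\nabla_kx(u)=\sum_{l=0}^M(-1)^l\binom Ml\,x(u+l\ell_k{\bf e}).
$$
As $\sum_{n\ne0}\min(1,|n|\ell_k)^{2M}|n|^{-2s}\le C\ell_k^{2\alpha}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{diff}
\|\nabla_kh\|\le C2^{-ks}|h|_s,\qquad h\in\cl H .
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth, supported in the ball of radius $\frac12$, with $\chi(0)=1$. Given a dense sequence $(u^i)_i$ in $\T^d$ and integers $k_1<k_2<\dots$ with $M\ell_{k_1}<\frac12$, let
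$$
f=\sum_if_i,\qquad f_i(u)=2^{-k_i\alpha}\chi\bigl((u-u^i)/\ell_{k_i}\bigr).
$$
By scaling $|f_i|_s\le C2^{-k_i\alpha}\ell_{k_i}^{-\alpha}=C2^{k_i(s-\alpha)}$. Hence
$$
K(2^{-ks},f)\le C\sum_i2^{-k_i\alpha}\min(1,2^{(k_i-k)s})\le C2^{-k\alpha},
$$
and $f\in G_{\theta_*}$. Moreover $\nabla_{k_i}f_i(u^i)=2^{-k_i\alpha}$. We let $(k_i)_i$ increase so fast that
\begin{equation}\label{jump}
\nabla_{k_i}f(u^i)\ge\tfrac12\,2^{-k_i\alpha}\qquad\mbox{for all }i.
\end{equation}
This is possible because the earlier terms are controlled by \eqref{diff}, as $s>\alpha$, and the later ones by their sup norms.

Suppose that $f=TV$ with $T$ admissible. Let $\sigma_u$ be the signed measure representing $x\mapsto Tx(u)$, and let
$$
\Phi_j(u)=\int_{\T^d}\min\bigl(1,|\Delta_j\sigma_u(u')|\bigr)\,du'.
$$
Each $\Phi_j$ is continuous, since the Fourier coefficients of $\sigma_u$ are continuous in $u$. Moreover $\Phi_j(u)\to0$ for every $u$, because $\Delta_j\sigma\to0$ in Lebesgue measure for every finite signed measure $\sigma$. Indeed this is clear if $\sigma$ has a smooth density or is carried by a compact null set, sums of two such measures are dense in total variation, and $\|\Delta_j\sigma\|_1\le C_0|\sigma|(\T^d)$.

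Fix $i$, write $k=k_i$, and let $\tau$ be the measure representing $x\mapsto\nabla_kTx(u^i)$. The constants below do not depend on $i$. By \eqref{diff},
$$
|\langle\tau,h\rangle|\le C\min(\|h\|,2^{-ks}|h|_s),\qquad h\in\cl H .
$$
In particular $|\langle\tau,v_j\rangle|\le C\min(1,2^{(j-k)s})$ and $\|\Delta_j\tau\|_2\le C2^{(j-k)s}$. On the other hand \eqref{jump} reads $\sum_j2^{(k-j)\alpha}\langle\tau,v_j\rangle\ge\frac12$. Hence $|\langle\tau,v_j\rangle|\ge c$ for some $j$ with $|j-k|\le C$. As $\Delta_jv_j=v_j$, for this $j$ we have $\|\Delta_j\tau\|_1\ge c$ and $\|\Delta_j\tau\|_2\le C$. The inequality $|z|\le R\min(1,|z|)+z^2/R$, with $R$ large, then gives $\int\min(1,|\Delta_j\tau|)\ge c'$.

Now $\tau$ is a sum of $2^M$ measures $\pm\sigma_u$ with $|u-u^i|\le M\ell_k$, so one of these points satisfies $\Phi_j(u)>c'':=2^{-M-1}c'$. It follows that the open sets $\{\sup_{j\ge n}\Phi_j>c''\}$ are all dense. By Baire's theorem they have a common point, at which $\Phi_j$ does not tend to $0$. This contradiction shows that $f\notin\cl O$.\qed

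Together with Corollary \ref{cor}, this shows that in the setting \eqref{setting} the interpolation spaces that are intermediate have no smallest element, and that some of them do not contain $G_{\theta_*}$.

\begin{rem}\label{rem-general}\rm Let now $\mu$ be any centered Gaussian probability with full support on an infinite dimensional separable Banach space $E$. Let $X$ have law $\mu$ and let $\psi(t)=\E K(t,X)$. Then
\begin{equation}\label{lln}
\lim_{t\to0}\frac{K(t,X)}{\psi(t)}=1\qquad\mbox{a.s.}
\end{equation}
For Wiener measure this is close to the law of large numbers for taut strings of Lifshits and Setterqvist \cite{ls}.

To prove it, note that $K(t,x)/t$ increases as $t$ decreases to $0$. Its limit is $+\infty$ if $x\notin\cl H$, because the closed balls of $\cl H$ are closed in $E$. As $\mu(\cl H)=0$, the continuous function $\psi(t)/t$ increases to $+\infty$ as well, and there are $t_n\downarrow0$ with $\psi(t_n)=nt_n$. By \eqref{poincare} the r.v.\ $Y_n=K(t_n,X)/\psi(t_n)$ has variance at most $n^{-2}$, so $Y_n\to1$ a.s. For $t_{n+1}\le t\le t_n$ the ratio in \eqref{lln} lies between $\frac n{n+1}Y_n$ and $\frac{n+1}nY_{n+1}$, and \eqref{lln} follows.

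Thus the interpolation space $G_\psi$, with norm $\sup_tK(t,x)/\psi(t)$, has full measure. Suppose that $F$ has full measure and is $K$-monotone, i.e.\ that $x\in F$ and $K(\cdot,y)\le K(\cdot,x)$ imply $y\in F$. Then $F$ contains a point satisfying \eqref{lln}, hence it contains $G_\psi$. If $E$ is a Hilbert space all the interpolation spaces are $K$-monotone (see \cite{ameur}), so in that case $G_\psi$ is the smallest one of full measure.
\end{rem}

\begin{rem}\rm In general there is no smallest interpolation space of full measure. Let $E$ be the space of Argyros and Haydon \cite{ah}. It has a normalized Schauder basis $(x_n)_n$, and every bounded operator on it is a multiple of the identity plus a compact operator. Let $\mu$ be the law of $X=\sum_nn^{-2}\zeta_nx_n$, the $\zeta_n$ being independent and $N(0,1)$-distributed. We keep the notation of Remark \ref{rem-general}.

For every $h\in\cl H$ we have $\sum_{i\le n}|\zeta_i|\le Cn^3\|X-h\|+\sqrt n\,|h|_{\cl H}$. So $\psi(n^{-5/2})\ge cn^{-2}$, and $t^{-9/10}\psi(t)$ is unbounded near $0$. Maximizing this function on half lines $[\ep,+\infty)$, we find $t_n\to0$ such that
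$$
\psi(Rt_n)\le R^{9/10}\psi(t_n)\qquad\mbox{for all }R\ge1.
$$
Passing to a subsequence we may assume $\sum_n(t_n/\psi(t_n))^2<\infty$. Let
$$
Z=\{y\in G_\psi;\ K(t_n,y)/\psi(t_n)\to0\}\supset\cl H .
$$

Let $S$ be admissible and compact on $E$. As $\cl H$ is dense, $\omega(t)=\sup_{\|y\|\le1}K(t,Sy)$ tends to $0$ with $t$. Given $y\in G_\psi$, choose $h$ with $\|y-h\|+Rt_n|h|_{\cl H}\le CR^{9/10}\psi(t_n)$. Then
$$
K(t_n,Sy)\le\omega(t_n)\|y-h\|+t_n|Sh|_{\cl H}\le C\bigl(\omega(t_n)R^{9/10}+R^{-1/10}\bigr)\psi(t_n).
$$
Letting $n\to\infty$ and then $R\to\infty$, we get $Sy\in Z$. Therefore every closed subspace of $G_\psi$ containing $Z$ is an interpolation space.

Finally let $F$ be any interpolation space of full measure, and pick $x\in F$ satisfying \eqref{lln}. Choose linear forms $\xi_n$ with $|\xi_n|\le K(t_n,\cdot)$ and $\xi_n(x)=K(t_n,x)$, and let
$$
F'=\{y\in G_\psi;\ \xi_n(y)/\psi(t_n)\to0\}.
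$$
This is a closed subspace of $G_\psi$ containing $Z$. It has full measure, because $\xi_n(X)$ is centered with variance at most $t_n^2$. As $x\notin F'$, the space $F$ is not the smallest.
\end{rem}

\end{document}
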